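# THE EXACT DISTANCE BETWEEN SMOOTHED AND STANDARD EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine to first order, up to an additive error $O(n^{-1/2}\log n)$, the upper quantiles of the uniform distance between the empirical process and its convolution with an arbitrary distribution function. The sampled density is assumed to have one-sided limits and to vanish at infinity. The answer is a functional of the convex minorant of a variance profile. Whenever this functional dominates $n^{-1/2}\log n$, it gives the exact almost sure order in the limsup sense, for every sequence of smoothers. Under a regularity condition on the sequence it also gives the constant. The almost sure upper bound needs only a bounded density, holds for all smoothers simultaneously, and contains a bound of Mack (1984).

## 1. Introduction

Consider independent observations $X,X_1,X_2,\dots$ from a distribution function (d.f.) $F$ with density $f$. Write $F_n$ for the empirical d.f., $Z_n=n^{1/2}(F_n-F)$ for the empirical process, and $\|\cdot\|$ for the supremum norm. A sequence of d.f.'s $W_n$ produces the smoothed versions

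$$\hat F_n(x)=\frac1n\sum_{i=1}^nW_n(x-X_i),\qquad \hat Z_n=n^{1/2}(\hat F_n-E\hat F_n).$$

The kernel method corresponds to $W_n=K(\cdot/b_n)$, with $K$ a fixed d.f.

Mack [11, Theorem 2] deduced from Stute's oscillation theorem [14] that, with probability one (w.p.1),

$$\|\hat Z_n-Z_n\|=O\Big[\big(a_n\log(1/a_n)\big)^{1/2}+(\log\log n)^{1/2}\int_{|t|>a_n}dW_n(t)\Big].\tag{1}$$

Here $a_n\downarrow0$, $\log(1/a_n)=o(na_n)$ and $\log\log n=o(\log(1/a_n))$. That use of Stute's theorem tacitly requires $f$ to be bounded. The bound (1) sees $W_n$ at a single scale, and it can miss the true rate by a power of the bandwidth.

Much of the related work asks when $\hat Z_n$ shares the limit theorems of $Z_n$; see Winter [17], Fernholz [6], Yukich [18] and van der Vaart [16]. For kernel smoothing, Giné and Nickl [8] obtained an exponential inequality with stochastic term of order $(b_n\log(1/b_n))^{1/2}$, and Mason and Swanepoel [13] proved limit laws uniformly in the bandwidth. Exact constants come from the laws of the logarithm of Stute [15], Deheuvels and Mason [4] and Giné and Guillou [7]. For $K$ of bounded support, these can be applied to $K-1_{[0,\infty)}$ and lead to the rate

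$$\Big(2\|f\|\,b_n\log(1/b_n)\int(K-1_{[0,\infty)})^2\Big)^{1/2}.\tag{2}$$

This again describes a single scale. We know of no earlier determination of the order, or of the constant, for a general sequence $W_n$.

We obtain both below, without any moment, support, smoothness or scaling assumption on the smoothers. The restrictions that remain are conditions (F), (B) and (R) of Section 2. In general many scales contribute, and they combine as the levels do in Derrida's generalized random energy model. The convex hull rule for that model is due to Capocaccia, Cassandro and Picco [3] and Bovier and Kurkova [2]. Arguin and Ouimet [1] established it for a scale-inhomogeneous free field. We borrow this rule, together with the ideas of constraining all scales at once and of comparing with a tree. The new task is to make the rule hold for the empirical process uniformly over all $W_n$, whose variance profiles need not have any limiting shape.

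## 2. Main Results and Remarks

Throughout, $M=\operatorname{ess\,sup}f<\infty$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $F$. We put $\ell_n=\log\log n$.

Let $W$ be any d.f. other than the unit mass at $0$, and let $T$ have d.f. $W$. Define

$$D_Wz(x)=\int\big(z(x-t)-z(x)\big)\,dW(t),$$

so that $\hat Z_n-Z_n=D_{W_n}Z_n$. Put

$$G=W-1_{[0,\infty)},\qquad g_x(y)=G(x-y),\qquad \bar g_x=Eg_x(X),\qquad \tau(r)=P(|T|>r).$$

For $0<r\le\infty$ let

$$V_x(r)=E\big[(g_x(X)-\bar g_x)^2;\ |x-X|\le r\big],\qquad U(r)=\int_0^{r\wedge1}\tau(t)^2dt,\qquad\sigma^2=U(1).$$

Thus $V_x(r)$ is the part of the variance of $D_WZ_n(x)$ that comes from observations within $r$ of $x$.

If $v$ is bounded and nonincreasing on $[0,\infty)$ with $v(\infty)=0$, let $\check v$ be its greatest convex minorant and set

$$\Psi(v)=\sqrt2\int_0^\infty|\check v'(u)|^{1/2}du .$$

Let $\rho_\lambda(u)=\infty$ for $u\le\lambda$ and $\rho_\lambda(u)=e^{\lambda-u}$ for $u>\lambda$. Our rates are

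$$\Gamma_W(\lambda)=\sup_x\Psi(V_x\circ\rho_\lambda),\qquad\Lambda_W(\lambda)=\Psi(U\circ\rho_\lambda).$$

We shall see that, for $\lambda\ge1$,

$$\Gamma_W(\lambda)\asymp\Lambda_W(\lambda)\asymp\sigma\sqrt\lambda+\int_0^\infty\Big(\frac{U(e^{-s})}{s}\Big)^{1/2}ds.\tag{3}$$

The integral is of the kind familiar from random Fourier series [12].

**THEOREM 1.** *Let $f$ be bounded. Then w.p.1, for all large $n$ and simultaneously for all $W$,*

$$\|D_WZ_n\|\le C\big[\Lambda_W(\ell_n)+n^{-1/2}\log n\big].$$

For the exact results we assume:

**(F)** $f$ has finite one-sided limits at every point, and $f(x)\to0$ as $|x|\to\infty$.

This covers all uniformly continuous densities and all densities of bounded variation.

**THEOREM 2.** *Assume* (F). *For each $\varepsilon\in(0,1)$ there is $\lambda_0=\lambda_0(F,\varepsilon)$ such that, for all $W$, all $n$ and $\lambda_0\le\lambda\le\log n$, with $e_n=Cn^{-1/2}\log n$,*

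$$P\{\|D_WZ_n\|>(1+\varepsilon)\Gamma_W(\lambda)+e_n\}\le e^{-\lambda}\le P\{\|D_WZ_n\|\ge(1-\varepsilon)\Gamma_W(\lambda)-e_n\},$$

$$P\{\|D_WZ_n\|<(1-\varepsilon)\Gamma_W(\lambda)-C\sigma\sqrt\lambda-e_n\}\le e^{-\lambda}.$$

For $0<\delta\le1$, let $\mathcal N_\delta(W)$ consist of the d.f.'s of variables $T'$ that can be coupled with $T$ so that $|T'-T|\le\delta|T|$. For a nonrandom sequence $W_n$, write $\Gamma_n=\Gamma_{W_n}(\ell_n)$ and let $\sigma_n$ be the value of $\sigma$ for $W_n$. Consider the conditions:

**(B)** $n^{-1/2}\log n=o(\Gamma_n)$.

**(R)** For each $\delta$, the set $\{W_n:N\le n\le2N\}$ is covered by $(\log N)^{o(1)}$ sets of the form $\mathcal N_\delta(W)$, as $N\to\infty$.

Every kernel sequence satisfies (R), provided $b_n/b_{n'}$ is bounded over $1/2\le n/n'\le2$.

**THEOREM 3.** *Assume* (F) *and* (B). *The following hold w.p.1.*

(a) $1\le\limsup_n\|\hat Z_n-Z_n\|/\Gamma_n\le C$.

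(b) *Under* (R), $\limsup_n\|\hat Z_n-Z_n\|/\Gamma_n=1$.

(c) *Under* (R) *and* $\sigma_n^2\ell_n=o(\Gamma_n^2)$, $\lim_n\|\hat Z_n-Z_n\|/\Gamma_n=1$.

**COROLLARY 1.** *Assume* (F) *and $\sigma_n+n^{-1/2}\log n=o(\Gamma_{W_n}(1))$. Then $\|\hat Z_n-Z_n\|/\Gamma_{W_n}(1)\to1$ in probability.*

**COROLLARY 2.** *Assume* (F). *Let $W_n=K(\cdot/b_n)$, where $b_n\to0$, $nb_n/\log n\to\infty$, and $b_n/b_{n'}$ is bounded over $1/2\le n/n'\le2$. Put $L_n=\log(1/b_n)$ and $H(y)=\int_{-y}^y(K-1_{[0,\infty)})^2$.*

(a) *Suppose $s\mapsto H(e^s)$ is regularly varying at infinity with index $\gamma\ge0$, and let*

$$h_n=\big[2Mb_nH(1/b_n)(L_n+\ell_n)\big]^{1/2}.$$

*If $\gamma\le1$, then $\limsup\|\hat Z_n-Z_n\|/h_n=1$ w.p.1. If $\ell_n=o(L_n)$, then w.p.1*

$$\lim_n\frac{\|\hat Z_n-Z_n\|}{h_n}=\begin{cases}1,&\gamma\le1,\\ 2\sqrt\gamma/(1+\gamma),&\gamma>1.\end{cases}$$

(b) *Suppose $t^\alpha(1-K(t))\to c_+$ and $t^\alpha K(-t)\to c_-$ as $t\to\infty$, where $0<\alpha<1/2$ and $0<c_++c_-<\infty$. Let $G_*(t)=|t|^{-\alpha}(c_-1_{t<0}-c_+1_{t>0})$. Then w.p.1*

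$$\limsup_n\frac{\|\hat Z_n-Z_n\|}{b_n^\alpha(2\ell_n)^{1/2}}=\sup_x\big[\operatorname{Var}G_*(x-X)\big]^{1/2}.$$

The proofs rest on five lemmas. We use the following standard facts.

- *Gaussian concentration* [10]. If $S$ is the supremum of a bounded separable centered Gaussian family with variances at most $s^2$, then each of $P(S>ES+sz)$ and $P(S<ES-sz)$ is at most $e^{-z^2/2}$.
- *The Sudakov–Fernique inequality* [10]. Of two finite centered Gaussian families, the one with pairwise larger $L^2$ distances has the larger expected maximum.
- *Etemadi's inequality* [5]. For partial sums $S_n$ of independent vectors and a measurable seminorm, $P(\max_{n\le m}|S_n|>3t)\le3\max_{n\le m}P(|S_n|>t)$.
- *The Komlós–Major–Tusnády theorem* [9]. Let $B$ be a Brownian motion, $B^\circ(u)=B(u)-uB(1)$, and $\beta=B^\circ\circ F$. For $N\ge2$ and each $n\le N$ there is a coupling with

$$P\{\|Z_n-\beta\|>Cn^{-1/2}\log N\}\le N^{-2}.\tag{4}$$

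Call $w\ge0$ *admissible* for $v$ if $\int_u^\infty w^2\le v(u)$ for all $u\ge0$.

**LEMMA 1.**

(a) $\Psi(v)=\sup\{\sqrt2\int_0^\infty w:\ w\text{ admissible for }v\}$. *Hence $\Psi$ is monotone, and $\Psi(a\,v(\cdot/b))=\sqrt{ab}\,\Psi(v)$ for $a,b>0$.*

(b) $\Psi(v_1+v_2)\le\Psi(v_1)+\Psi(v_2)$.

(c) *If $\sum_{j\le k}z_j^2\le2t_k$ for all $k\ge0$, and $\sum_{j:t_j>u}a_j^2\le v(u)$ for all $u\ge0$, then $\sum_j|a_jz_j|\le\Psi(v)$.*

(d) $\Psi(v)\asymp\int_0^\infty(v(u)/u)^{1/2}du$.

PROOF. (a) The function $\check w=|\check v'|^{1/2}$ is admissible and nonincreasing. Let $w$ be admissible. Decreasing rearrangement preserves $\int w$ and lowers $\int_u^\infty w^2$, so we may take $w$ nonincreasing. Then $\int_u^\infty w^2$ is convex in $u$, and so it is at most $\check v(u)=\int_u^\infty\check w^2$ for $u>0$. Thus $w=0$ a.e. where $\check w=0$. Since $1/\check w$ is nondecreasing, it also follows that $\int w^2/\check w\le\int\check w$. The Cauchy–Schwarz inequality now gives $\int w\le\int\check w$.

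(b) Let $w$ be admissible for $v_1+v_2$, and put

$$t(u)=\int_u^\infty w^2,\qquad t_2(u)=\sup_{z\ge u}(t(z)-v_1(z))_+,\qquad t_1=t-t_2.$$

Then $t_i\le v_i$, both functions vanish at infinity, and $0\le t_2(u)-t_2(u')\le t(u)-t(u')$ for $u<u'$. Hence $t_i(u)=\int_u^\infty w_i^2$ with $w_1^2+w_2^2=w^2$, and $w\le w_1+w_2$.

(c) Put $p_k=\frac12\sum_{j\le k}z_j^2\le t_k$ and $p_{-1}=0$. Let $w^2=2a_j^2/z_j^2$ on $[p_{j-1},p_j)$, and $w=0$ elsewhere. This $w$ is admissible, and $\sqrt2\int w=\sum|a_jz_j|$.

(d) The integral is comparable to $\sum_{j\in\mathbb Z}(2^jv(2^j))^{1/2}$. For admissible $w$, this sum bounds $\int w$ by Cauchy–Schwarz on each $[2^j,2^{j+1})$. Conversely, put $d_j^2=v(2^{j+1})-v(2^{j+2})$ with $d_j\ge0$, and let $w=2^{-j/2}d_j$ on $[2^j,2^{j+1})$. This $w$ is admissible. Since $v(2^{j+1})^{1/2}\le\sum_{i\ge j}d_i$, the sum is at most $C\sum2^{i/2}d_i=C\int w$. ∎

Part (a) has two useful consequences. For $A=U$ or $A=V_x$, and $0<\lambda\le\lambda'$,

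$$\sqrt{2\lambda A(\infty)}\le\Psi(A\circ\rho_\lambda)\le\sqrt{2\lambda A(\infty)}+\Psi(A\circ\rho_0),\tag{5}$$

$$\Psi(A\circ\rho_\lambda)\le\Psi(A\circ\rho_{\lambda'})\le\sqrt{\lambda'/\lambda}\;\Psi(A\circ\rho_\lambda).\tag{6}$$

For (5), take $w$ constant on $[0,\lambda]$ for the lower bound, and split $\int w$ at $\lambda$ for the upper bound. For (6), use $\rho_\lambda(u)\le\rho_{\lambda'}(u)\le\rho_\lambda(u\lambda/\lambda')$.

Next, $|G|$ decreases with $|t|$ on each half-line, and $|G(t)|+|G(-t)|=\tau(t)$ for almost all $t>0$. Therefore, for $r\le1$ and $t\ne0$,

$$|G(t)|\le\sigma(|t|\wedge1)^{-1/2},\qquad U(r)\ge r\sigma^2,\qquad\tfrac12U(r)\le\int_{-r}^rG^2\le U(r).\tag{7}$$

Put $Q_x(r)=\int_{-r}^rG(t)^2f(x-t)\,dt$.

**LEMMA 2.** *Let $f$ be bounded. Then $|\bar g_x|\le C\sigma$, $V_x\le CU$, and*

$$|V_x(r)-Q_x(r)|\le C|\bar g_x|\sqrt{rU(r)}\qquad(r\le1).\tag{8}$$

*Moreover,* (3) *holds.*

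PROOF. The bound on $\bar g_x$ follows from (7). Expanding the square gives

$$|V_x(r)-Q_x(r)|\le2M|\bar g_x|\sqrt{2rU(r)}+2Mr\bar g_x^2.$$

With (7), this yields (8) and $V_x(r)\le CU(r)$ for $r\le1$. Also $V_x(\infty)\le Q_x(1)+\sigma^2\le C\sigma^2$.

Fix a point $x$ at which $F'(x)$ exists and is positive. Then $|F(x\pm t)-F(x)|\ge ct$ for $0<t\le1$, so the monotonicity of $|G|$ gives $Q_x(r)\ge cU(r)$ for $r\le1$. Since $G$ has opposite signs on the two half-lines, $|g_x-\bar g_x|\ge|\bar g_x|$ on one side of $x$. Hence $V_x(r)\ge cr\bar g_x^2$, and

$$cU(r)\le Q_x(r)\le2V_x(r)+4Mr\bar g_x^2\le CV_x(r).$$

Thus $\Gamma_W\asymp\Lambda_W$. The second comparison in (3) follows from Lemma 1(d). ∎

**LEMMA 3.** *Let $f$ be bounded, $0<\delta\le1$ and $\lambda\ge1$. With probability at least $1-e^{-2\lambda}$, for all $W$ and all $W'\in\mathcal N_\delta(W)$,*

$$\|D_{W'}\beta-D_W\beta\|\le C\delta^{1/4}\Lambda_W(\lambda)+C\sigma\sqrt\lambda .$$

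*In particular, with the same probability, $\|D_W\beta\|\le C\Lambda_W(\lambda)$ for all $W$.*

PROOF. Let $M_1=M\vee1$. For $p\in[0,1]$ and $i\ge0$, define

$$\omega_i(p)=\sup\{|B^\circ(y)-B^\circ(y')|:\ y,y'\in[0,1],\ |y-p|\le M_1e^{-i},\ |y-y'|\le M_1\delta e^{-i}\}.$$

Define $\omega_i^*(p)$ in the same way, but with $|y-p|\le2M_1e^{-i}$. Splitting according to $|T|>1$ or $e^{-i-1}<|T|\le e^{-i}$, we get

$$|D_{W'}\beta(x)-D_W\beta(x)|\le2\sigma\|B^\circ\|+\sum_{i\ge0}\tau(e^{-i-1})\,\omega_i(F(x)).\tag{9}$$

Cover the window of $\omega_i^*(p)$ by $C/\delta$ overlapping intervals of length $2M_1\delta e^{-i}$. On each of them the oscillation of $B^\circ$ has fourth moment at most $C\delta^2e^{-2i}$. It follows that $E\omega_i^*(p)^2\le C\delta^{1/2}e^{-i}$. So

$$\Sigma_k(p)=\Big(\sum_{i\le k}e^i\omega_i^*(p)^2\Big)^{1/2}$$

has mean at most $C\delta^{1/4}\sqrt{k+1}$.

Now $\Sigma_k(p)$ is a supremum of variables $\sum_i a_ie^{i/2}(B^\circ(y_i)-B^\circ(y_i'))$ with $\sum a_i^2\le1$. Their variances are at most

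$$M_1\delta\sum_{i,j}|a_ia_j|e^{-|i-j|/2}\le C\delta.$$

Apply concentration with $z^2/2=2\lambda+2k+3$, for every $k\ge0$ and each of the at most $2e^k$ multiples $p$ of $e^{-k}$ in $[0,1]$. Every $\omega_i(F(x))$ with $i\le k$ is dominated by $\omega_i^*(p)$ at the nearest such $p$. Thus, with probability at least $1-e^{-2\lambda}$, we have $\|B^\circ\|\le C\sqrt\lambda$ and

$$\sum_{i\le k}e^i\omega_i(F(x))^2\le C\delta^{1/2}(\lambda+k)\quad\text{for all }x,k.$$

This event does not involve $W$. Since $\sum_{i\ge k}e^{-i}\tau(e^{-i-1})^2\le CU(e^{-k})$, Lemma 1(c) with $t_k=\lambda+k$ bounds the sum in (9) by $C\delta^{1/4}\Lambda_W(\lambda)$.

For the last assertion, take $\delta=1$ and $T'=0$, and use (5). ∎

In the rest of the proofs, $r_k=e^{-k^2}$ for $k\ge0$, and $r_{-1}=\infty$. Primes mark quantities formed from $W'$. If $\delta\le1/2$ and $W'\in\mathcal N_\delta(W)$, then $\tau'(r)\le\tau(r/2)$ and $\tau(r)\le\tau'(r/2)$. Consequently

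$$U'\asymp U,\qquad\sigma'\asymp\sigma,\qquad\Lambda_{W'}\asymp\Lambda_W.\tag{10}$$

**LEMMA 4.** *Assume* (F). *Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon^4/2$. For all $W$ and $\lambda\ge\lambda_0(F,\varepsilon)$, with probability at least $1-e^{-\lambda}/2$,*

$$\|D_{W'}\beta\|\le(1+C\varepsilon)\Gamma_{W'}(\lambda)\quad\text{for all }W'\in\mathcal N_\delta(W).$$

PROOF. *Step 1: decomposition.* Put $\zeta=B\circ F$. For $g$ of bounded variation, define $\xi(g)=\int g\,d\zeta$ by integration by parts. Then $E\xi(g)\xi(h)=\int gh\,dF$, and $D_{W'}\beta(x)=\xi(g'_x-\bar g'_x)$. Let $A_j=\{t:r_j<|t|\le r_{j-1}\}$ and

$$Y_j=Y_j(x,W')=\xi\big((g_x'-\bar g_x')1_{A_j}(x-\cdot)\big),\qquad s_j^2=EY_j^2 .$$

By continuity of $\zeta$, we have $D_{W'}\beta(x)=\sum_{j\ge0}Y_j$ pathwise. For fixed $(x,W')$ the $Y_j$ are independent, and $\sum_{j\ge k}s_j^2=V'_x(r_{k-1})$.

Using the reference d.f. $W$, set

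$$q_0=\sigma^2,\qquad q_j=\sum_{(j-1)^2\le i<j^2}e^{-i}\big[\tau(e^{-i-2})^2+\sigma^2\big]\quad(j\ge1).$$

By (7), $\sum_{j\ge k}q_j\le CU(r_{k-1})$.

*Step 2: cells.* For each $k$, the line can be divided into at most $C_\varepsilon e^{k^2}$ intervals $J$ such that

$$|F(x-t)-F(x_0-t)|\le\delta|t|\qquad(x,x_0\in J,\ r_k\le|t|\le1).\tag{11}$$

To see this, choose $a$ with $f\le\delta/4$ outside $[-a,a]$. Cut $[-a-1,a+1]$ into intervals of length at most $\delta r_k/M$. Cut the rest of the line into intervals of $F$-mass at most $\delta r_k/2$.

*Step 3: a bound within a cell.* We claim that for such a cell $J$ and $j\le k$,

$$E\sup_{x\in J,\ W'\in\mathcal N_\delta(W)}Y_j^2\le C(1+\delta j)q_j.\tag{12}$$

For $j=0$, the supremum and total variation of $(G'-\bar g'_x)1_{A_0}$ are at most $C\sigma$. So $|Y_0|\le C\sigma\|B\|$, which gives (12).

For $j\ge1$, fix $x_0\in J$ and put

$$\pi(t)=\operatorname{sgn}(t)\,\big((|t|\vee r_j)\wedge r_{j-1}\big),\qquad\pi_0(t)=\operatorname{sgn}(t)\,r_j.$$

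With $E_T$ denoting expectation over $(T,T')$ only,

$$\xi\big(g'_x1_{A_j}(x-\cdot)\big)=E_T\big[\zeta(x-\pi(T'))-\zeta(x-\pi_0(T'))\big].$$

The integrand vanishes unless $|T|>r_j/2$. Moreover, $\pi_0(T')=\pi_0(T)$ and $|\pi(T')-\pi(T)|\le\delta|\pi(T)|$.

Let $\Omega(t)$ be the oscillation of $B$ over the points of $[0,1]$ within $(M+1)\delta|t|$ of $F(x_0-t)$. Then $E\Omega(t)^2\le C\delta|t|$. By (11), uniformly in $x\in J$ and $W'$,

$$\big|\xi(g'_x1_{A_j}(x-\cdot))-\xi(g_{x_0}1_{A_j}(x_0-\cdot))\big|\le E_T\big[\Omega(\pi(T))+\Omega(\pi_0(T));\ |T|>r_j/2\big].$$

The right side depends only on the law of $T$. By the Minkowski and Cauchy–Schwarz inequalities, its $L^2$ norm is at most

$$C\sqrt\delta\,E_T\big[|\pi(T)|^{1/2};\,|T|>r_j/2\big]\le C\sqrt\delta\sum_{(j-1)^2\le i<j^2}e^{-i/2}\tau(e^{-i-2})\le C\sqrt{\delta jq_j}.$$

The variance of $\xi(g_{x_0}1_{A_j}(x_0-\cdot))$ is at most $M\int_{A_j}G^2\le Cq_j$.

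It remains to treat the centering. The four points $F(x\pm r_j)$ and $F(x\pm r_{j-1})$ lie within $(M+1)r_{j-1}$ of $F(x_0)$. Hence

$$E\sup_{x,W'}\big|\bar g'_x\,\xi(1_{A_j}(x-\cdot))\big|^2\le C\sigma^2r_{j-1}\le Cq_j.$$

This proves (12).

*Step 4: constraints at all scales.* Put $a_j^2=s_j^2+\varepsilon^2q_j$ and $z_j=Y_j/a_j$, and let

$$\Sigma_{k,J}=\sup_{x\in J,\ W'}\Big(\sum_{j\le k}z_j^2\Big)^{1/2}.$$

By independence of the $Y_j$, this is a supremum of centered Gaussian variables with variances at most $1$. By (12), for $\lambda\ge\lambda_0$,

$$E\Sigma_{k,J}^2\le C\varepsilon^{-2}(k+1+\delta k^2)\le C\varepsilon^2(\lambda+k^2).$$

Apply concentration with $z^2/2=(1+\varepsilon)(\lambda+k^2)$, and sum over all cells and all $k$. The exceptional probability is at most

$$\sum_kC_\varepsilon e^{k^2}e^{-(1+\varepsilon)(\lambda+k^2)}\le e^{-\lambda}/2$$

for large $\lambda_0$. Off the exceptional event, for all $x$, $W'$ and $k$,

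$$\sum_{j\le k}z_j^2\le2t_k,\qquad t_k=(1+C\varepsilon)(\lambda+k^2).$$

Enlarge $\lambda_0$ so that $\lambda+k^2\le(1+\varepsilon)(\lambda+(k-1)^2)$ for all $k\ge1$. Put $b=(1+\varepsilon)(1+C\varepsilon)$. Then $u<t_k$ implies $r_{k-1}\le\rho_\lambda(u/b)$, and therefore

$$\sum_{j:t_j>u}a_j^2\le(V'_x+C\varepsilon^2U)(\rho_\lambda(u/b)).$$

Lemma 1(a)–(c) gives $|D_{W'}\beta(x)|\le\sqrt b\,[\Gamma_{W'}(\lambda)+C\varepsilon\Lambda_W(\lambda)]$. The lemma follows from (3) and (10). ∎

**LEMMA 5.** *Assume* (F), *and let $\varepsilon\in(0,1)$. For all $W$ and $\lambda\ge\lambda_0(F,\varepsilon)$,*

$$P\{\|D_W\beta\|\ge(1-C\varepsilon)\Gamma_W(\lambda)\}\ge3e^{-\lambda},\tag{13}$$

$$P\{\|D_W\beta\|<(1-C\varepsilon)\Gamma_W(\lambda)-C\sigma\sqrt\lambda\}\le e^{-2\lambda}.\tag{14}$$

PROOF. Write $Y=D_W\beta$ and $\Gamma=\Gamma_W(\lambda)$. Choose $x_0$ with $\Psi(V_{x_0}\circ\rho_\lambda)\ge(1-\varepsilon)\Gamma$.

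*Step 1: an interval of good points.* By (F), $f$ lies within $\varepsilon^2/2$ of a step function with finitely many jumps. Choose $h\le\varepsilon^4$, depending only on $F$ and $\varepsilon$, so that no closed interval of length $4h$ contains two jumps. The step function is then a.e. monotone on $[x_0-2h,x_0+2h]$. So there is a sign $\iota$ such that, for each $0\le a\le h$,

$$f(y+\iota a)\ge f(y)-\varepsilon^2\quad\text{for almost all }|y-x_0|\le h.$$

Fix a large $m=m(F,\varepsilon)\ge2$ with $r_m\le\varepsilon^2h$ and $e^{-m}\le\varepsilon^2$. Let $I=x_0+\iota[0,r_m]$. For $x\in I$ and $r\le h$ we have $Q_x(r)\ge Q_{x_0}(r)-\varepsilon^2U(r)$. By (8),

$$V_x(r)\ge V_{x_0}(r)-\varepsilon^2U(r)-C\sigma^2\sqrt r.\tag{15}$$

Let $G^o=G1_{|t|>h}$. The total variations of $G^o$ and $(G^o)^2$ are at most $C\sigma h^{-1/2}$ and $C\sigma^2/h$. For any $\phi$ of bounded variation,

$$|E\phi(x-X)-E\phi(x_0-X)|\le M|x-x_0|\operatorname{TV}(\phi).$$

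Together with $\int_{-h}^h|G|\le4\sigma\sqrt h$, this gives $|\bar g_x-\bar g_{x_0}|\le C\varepsilon^2\sigma$. Since $V_x(\infty)=Q_x(h)+EG^o(x-X)^2-\bar g_x^2$, we obtain

$$V_x(\infty)\ge V_{x_0}(\infty)-C\varepsilon^2\sigma^2\qquad(x\in I).\tag{16}$$

*Step 2: separation.* Let $k>m$, and let $x,x'\in I$ satisfy $|x-x'|\ge r_k$. We have

$$E(Y(x)-Y(x'))^2=\int\big[(g_x-\bar g_x)-(g_{x'}-\bar g_{x'})\big]^2dF.$$

Keep only the two disjoint intervals of radius $r_{k+1}$ centered at $x$ and $x'$. On the first, (7) shows that $g_{x'}-\bar g_{x'}$ has $L^2(F)$ norm at most $C\sigma(r_{k+1}/r_k)^{1/2}\le C\sigma e^{-k}$. The second is symmetric. Therefore

$$E(Y(x)-Y(x'))^2\ge V_x(r_{k+1})+V_{x'}(r_{k+1})-C\sigma^2e^{-k}.\tag{17}$$

Put $d_m=\inf_{x\in I}V_x(\infty)$, and for $k>m$ put

$$d_k=d_m\wedge\inf\{\tfrac12E(Y(x)-Y(x'))^2:\ x,x'\in I,\ |x-x'|\ge r_k\}.$$

The sequence $d_k$ decreases to $0$, because $Y$ is continuous in $L^2$. Define

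$$R_m=[0,\lambda+(m+2)^2),\qquad R_k=[\lambda+(k+1)^2,\lambda+(k+2)^2)\quad(k>m),$$

and let $v^*=d_k$ on $R_k$. Take $\lambda_0\ge(m+2)^2\vee\varepsilon^{-2}$.

For $u\in R_k$ with $k>m$, we have $\rho_\lambda(u)\le r_{k+1}\le\rho_\lambda(u/2)$. For $u\in R_m$, we have $\rho_\lambda(u/2)=\infty$. Thus (15)–(17) and $V_x(r)\le V_x(\infty)$ give

$$V_{x_0}(\rho_\lambda(u))\le v^*(u)+C\varepsilon^2U(\rho_\lambda(u/2))+C\sigma^2e^{-k}\qquad(u\in R_k,\ k\ge m).$$

By Cauchy–Schwarz on each $R_k$, the value of $\Psi$ at the last step function is at most

$$C\sigma\sum_{k\ge m}(e^{-k}|R_k|)^{1/2}\le C\varepsilon\sigma\sqrt\lambda.$$

Lemma 1(b) and (3) now yield

$$\Psi(v^*)\ge(1-C\varepsilon)\Gamma.\tag{18}$$

*Step 3: comparison with a tree.* Let $w$ be admissible for $v^*$, and put $w_k=(\int_{R_k}w^2)^{1/2}$. Then $\sum_{j\ge k}w_j^2\le d_k$. Set

$$N_m=\lfloor e^\lambda/4\rfloor,\qquad N_k=\lfloor r_{k-1}/(4r_k)\rfloor\quad(k>m).$$

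Take independent copies $Y^{(i)}$ of $Y$, for $0\le i<N_m$. Fix $l>m$. For $\mathbf i=(i_m,\dots,i_l)$ with $0\le i_k<N_k$, define

$$x(\mathbf i)=x_0+\iota\sum_{m<k\le l}2i_kr_k,\qquad\eta_{\mathbf i}=Y^{(i_m)}(x(\mathbf i)),\qquad\theta_{\mathbf i}=\sum_{k=m}^lw_k\,\chi_{i_m\dots i_k},$$

where the $\chi$'s are independent standard normal variables.

We have $\sum_{j>k}2N_jr_j\le r_k$ for $k\ge m$. So all $x(\mathbf i)$ lie in $I$, and indices that first differ at a level $k>m$ give points at least $r_k$ apart. Indices that differ at level $m$ use independent copies. In either case, if $k$ is the first level of difference,

$$E(\eta_{\mathbf i}-\eta_{\mathbf i'})^2\ge2d_k\ge E(\theta_{\mathbf i}-\theta_{\mathbf i'})^2.$$

Apply the Sudakov–Fernique inequality, and then choose $i_m,i_{m+1},\dots$ successively to maximize each new $\chi$. This gives

$$E\max_i\|Y^{(i)}\|\ge\sum_{k=m}^lw_k\,\mu(N_k),$$

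where $\mu(N)\sim\sqrt{2\log N}$ is the expected maximum of $N$ independent standard normal variables.

For $k>m$ we have $\log N_k\ge2k-4$ and $|R_k|=2k+3$. Choosing first $m$ and then $\lambda_0$ large, we get $\mu(N_k)\ge(1-\varepsilon)\sqrt{2|R_k|}$ for every $k\ge m$. Also $w_k\sqrt{|R_k|}\ge\int_{R_k}w$. Let $l\to\infty$, take the supremum over $w$, and use (18):

$$E\max_i\|Y^{(i)}\|\ge(1-C\varepsilon)\Gamma .$$

*Step 4: probabilities.* All variances are at most $C\sigma^2$, and $\sigma\le C\Gamma/\sqrt\lambda\le C\varepsilon\Gamma$. By concentration, $\max_i\|Y^{(i)}\|\ge(1-C\varepsilon)\Gamma$ with probability at least $3/4$. A union bound over the $N_m$ copies gives (13).

Comparing (13) with the upper concentration bound shows that $E\|Y\|\ge(1-C\varepsilon)\Gamma-C\sigma\sqrt\lambda$. The lower concentration bound then gives (14). ∎

PROOF OF THEOREM 1. Put $S_n=n^{1/2}Z_n$. Let $m\le N$ and $1\le\lambda\le\log N$, and consider the seminorm

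$$|z|=\sup_W\frac{\|D_Wz\|}{\sqrt m\,\Lambda_W(\lambda)+\log N}.$$

As a function of the sample, this is a supremum of a jointly Borel function over a Polish parameter set, so it is universally measurable. Since $\|D_Wz\|\le2\|z\|$, Lemma 3 and (4) give $P(|S_n|>C)\le2e^{-2\lambda}$ for each $n\le m$. By Etemadi's inequality,

$$P\big\{\|D_WS_n\|>C(\sqrt m\,\Lambda_W(\lambda)+\log N)\text{ for some }n\le m\text{ and some }W\big\}\le6e^{-2\lambda}.\tag{19}$$

Take $m=N=2^l$ and $\lambda=\ell_N$. The probabilities are summable in $l$. The Borel–Cantelli lemma and (6), applied for $N/2<n\le N$, complete the proof. ∎

PROOF OF THEOREM 2. Combine Lemmas 4 and 5 with (4) for $N=n$, noting that $n^{-2}\le e^{-2\lambda}$. Then replace $\varepsilon$ by $\varepsilon/C$. ∎

PROOF OF THEOREM 3. (a) The upper bound follows from Theorem 1, (3) and (B).

For the lower bound, fix an integer $q\ge2$ and let $n_l=q^l$. The increments $S_{n_l}-S_{n_{l-1}}$ are independent. Apply Theorem 2 to them with $W=W_{n_l}$ and $\lambda=\log l\sim\ell_{n_l}$. By (6), (B) and the second Borel–Cantelli lemma, w.p.1

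$$\|D_{W_{n_l}}(S_{n_l}-S_{n_{l-1}})\|\ge(1-2\varepsilon)\sqrt{(1-1/q)n_l}\;\Gamma_{n_l}\quad\text{infinitely often.}$$

Theorem 1 is uniform in $W$, so it gives $\|D_{W_{n_l}}S_{n_{l-1}}\|\le C\sqrt{n_l/q}\,\Gamma_{n_l}$ for all large $l$. Let $q\to\infty$ and $\varepsilon\to0$.

(b) Fix $\varepsilon<1/2$, and put $\delta=\varepsilon^4/2$ and $N_l=\lceil(1+\varepsilon^2)^l\rceil$. Write $N=N_l$, and let $N\le n<N_{l+1}$. Apply (19) to the observations after time $N$, with $m=N_{l+1}-N_l$ and $\lambda=\ell_N$. By Borel–Cantelli and (B), w.p.1 for all large $l$ and all such $n$,

$$\Big|\,\|D_{W_n}Z_n\|-\sqrt{N/n}\,\|D_{W_n}Z_N\|\,\Big|\le C\varepsilon\Gamma_n.\tag{20}$$

By (R), the $W_n$ in this block are covered by $(\log N)^{o(1)}$ sets $\mathcal N_\delta(W)$. Apply Lemma 4 to each set with $\lambda=(1+\varepsilon)\ell_N$, and use (4) at sample size $N$. The total exceptional probability is at most $(\log N)^{-1-\varepsilon+o(1)}+N^{-2}$, which is summable in $l$. By (6) and (B), eventually

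$$\|D_{W_n}Z_N\|\le(1+C\varepsilon)\Gamma_n$$

throughout the block. Together with (20) and part (a), this proves (b).

(c) Keep the same blocks and covering, and put $\lambda=\ell_N$. In each covering set $\mathcal N_\delta(W)$, let $W^*$ maximize $\Gamma_{W_n}(\lambda)$ among the $W_n$ of the block that it contains. Apply (14) to each $W^*$, and apply Lemma 3. Outside an event of probability $(\log N)^{-2+o(1)}$, every $W_n$ in the block satisfies

$$\begin{aligned}\|D_{W_n}\beta\|&\ge\|D_{W^*}\beta\|-C\varepsilon\Lambda_W(\lambda)-C\sigma\sqrt\lambda\\&\ge(1-C\varepsilon)\Gamma_{W_n}(\lambda)-C\sigma_n\sqrt\lambda .\end{aligned}$$

Here we used (3) and (10). The last term is $o(\Gamma_n)$ by hypothesis. Now (4), (6), (B), Borel–Cantelli and (20) show that the lower limit is at least $1-C\varepsilon$. ∎

PROOF OF COROLLARY 1. Splitting $\int w$ at $\lambda$ as in (5), and using (6), we have

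$$\Gamma_W(1)\le\Gamma_W(\lambda)\le\Gamma_W(1)+C\sigma\sqrt\lambda.$$

Apply Theorem 2 with $\lambda$ fixed and large, and then let $\lambda\to\infty$. ∎

PROOF OF COROLLARY 2. Condition (R) holds, so we need only evaluate $\Gamma_n$ and check the other hypotheses of Theorem 3. All quantities below are formed from $W_n$.

(a) Put $Q(r)=\int_{|t|\le r\wedge1}G^2=b_nH((r\wedge1)/b_n)$, so that $Q\asymp U$. The function $H$ is slowly varying. Thus, for fixed $0<h\le1$, we have $Q(h)\sim Q(1)$ and

$$h\tau(h)^2\le4\big(Q(h)-Q(h/2)\big)=o(\sigma^2).$$

Since $|\bar g_x|\le C\sigma\sqrt h+\tau(h)$, it follows that $\sup_x|\bar g_x|=o(\sigma)$. By (7) and (8),

$$V_x(r)=Q_x(r\wedge1)+o(Q(r))$$

uniformly in $x$ and $r\in(0,1]\cup\{\infty\}$.

Clearly $Q_x(r\wedge1)\le MQ(r)$. By (F), there is an interval $[x-h,x+h]$ on which $f\ge M-\varepsilon$. At its center, $Q_x(r\wedge1)\ge(M-\varepsilon-o(1))Q(r)$. Therefore

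$$\Gamma_n\sim\sqrt M\,\Psi(Q\circ\rho_{\ell_n})=h_n\Psi(v_n)/\sqrt2,$$

where

$$v_n(y)=\frac{H\big(\exp\min\{L_n,(L_n+\ell_n)(1-y)\}\big)}{H(e^{L_n})}\le1\wedge Ae^{1-y}$$

for large $n$, with $A$ depending on $K$.

Pass to a subsequence along which $L_n/(L_n+\ell_n)\to\vartheta$. For $y\ne1$, $v_n(y)$ tends to

$$v(y)=\min\{1,(1-y)/\vartheta\}^\gamma\,1_{y<1},$$

where the minimum is $1$ if $\vartheta=0$. By monotonicity,

$$v((1+\varepsilon)y)-o(1)\le v_n(y)\le v(y/(1+\varepsilon))+o(1)$$

uniformly on $[\varepsilon,1/\varepsilon]$. The exponential bound makes the integral of any admissible $w$ outside this interval uniformly small as $\varepsilon\to0$. Lemma 1(a),(b) therefore gives $\Psi(v_n)\to\Psi(v)$.

If $\gamma\le1$, then $\check v=(1-y)_+$ and $\Psi(v)=\sqrt2$. If $\gamma>1$ and $\vartheta=1$, then $\check v=(1-y)_+^\gamma$ and $\Psi(v)=2\sqrt{2\gamma}/(1+\gamma)$. Condition (B) holds because $nb_nL_n/\log^2n\to\infty$. Finally, $\ell_n=o(L_n)$ implies $\sigma_n^2\ell_n=o(\Gamma_n^2)$.

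(b) The functions $b_n^{-\alpha}G$ converge to $G_*$ pointwise off $0$, and they are dominated by a multiple of $|t|^{-\alpha}$. Since $f$ is bounded and $2\alpha<1$, we get $b_n^{-2\alpha}V_x(\infty)\to\operatorname{Var}G_*(x-X)$ uniformly in $x$. Also $U(r)=O(b_n^{2\alpha}r^{1-2\alpha})$ for $r\le1$, so $\sup_x\Psi(V_x\circ\rho_0)=O(b_n^\alpha)$ by Lemma 1(d). Now (5) gives the stated equivalent of $\Gamma_n$. Condition (B) holds because $b_n^\alpha\ge n^{-\alpha}$ eventually. ∎

**REMARKS.**

(a) Theorem 1 contains (1). For $a\le1/e$ and $r\le1$ we have $U(r)\le(r\wedge a)+\tau(a)^2r$, so (3) gives

$$\Lambda_W(\lambda)\le C\Big[\big(a(\lambda+\log(1/a))\big)^{1/2}+\tau(a)\sqrt\lambda\Big].$$

Under Mack's conditions, $n^{-1/2}\log n=o((a_n\log(1/a_n))^{1/2})$. Because Theorem 1 is uniform in $W$, it also allows the smoother to be chosen from the data.

(b) For a kernel with tails $|t|^{-\alpha}$, the best choice of $a_n$ in (1) gives $b_n^{\alpha/(1+2\alpha)}$, up to logarithms. Under the assumptions of Corollary 2 the true power is $b_n^{\min(\alpha,1/2)}$. For the Cauchy kernel, $b_n^{1/3}$ becomes $b_n^{1/2}$.

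(c) Bounded $H$ is the case $\gamma=0$ of Corollary 2(a). When $\ell_n=o(L_n)$ it gives (2), which is essentially known for kernels of bounded support. The convex minorant cannot in general be replaced by a straight line. For instance, a symmetric $K$ with $1-K(t)\sim t^{-1/2}\log t$ has $\gamma=3$, and the limit is $\sqrt3/2$.

(d) Some restriction such as (B) is unavoidable. If $W_n$ is continuous, the jumps of $Z_n$ force $\|\hat Z_n-Z_n\|\ge\frac12n^{-1/2}$, however small $\Gamma_n$ may be.

(e) The bias of $\hat F_n(x)$ is $\bar g_x$. Theorem 3 therefore applies equally to $n^{1/2}\|\hat F_n-F_n\|$ whenever $n^{1/2}\sup_x|\bar g_x|=o(\Gamma_n)$.

## 3. Open Questions

The following points are not settled here.

(i) When (B) fails, is there a counterpart of $\Gamma_W$, built from the Poisson rate function, that is exact for arbitrary smoothers?

(ii) Which values can the upper limit in Theorem 3(a) take when (R) fails?

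(iii) What replaces $\Gamma_W$ for unbounded densities, or for observations in $\mathbb R^d$?
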